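\documentclass[twocolumn]{autart}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\rr}{\mathbb R}
\newcommand{\cc}{\mathbb C}
\newcommand{\zz}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dimH}{\dim_{\mathrm H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\begin{frontmatter}

\title{How generically does persistent excitation imply uniform observability?\\
The case of a constant state matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
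Hamel, Hua and Samson pointed out that persistent excitation does not imply
uniform observability of a Linear Time-Varying (LTV) system, and suggested that
the implication holds generically. We measure the set of constant $n\times n$
state matrices $A$ for which it fails, given a bounded persistently exciting
output matrix $C(t)$ whose rank is persistently at least $m<n$ (one can always
take $m=1$). This set may have interior points. Nevertheless, for almost every
$A$ and every $\gamma>2/(n+m)$, the observability Gramian on a long enough
sliding window decays no faster than $t^{-\gamma}$, and Riccati observers
converge. The exponent $2/(n+m)$ is optimal, as is our bound on the Hausdorff
dimension of the exceptional matrices. When $C$ is also recurrent, for instance
almost periodic, uniform observability holds outside a closed set of codimension
at least $n+m$, which is again optimal. In this case it can fail only at finitely
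many resonant frequencies, at most $\binom{n-m+1}{2}$, determined by $C$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Lemma 2.4 in \cite{HamSam2017} asserted that a LTV system is uniformly observable
whenever its output matrix $C(t)$, or a matrix $M(t)$ built from output
derivatives, is persistently exciting (p.e.). The correction \cite{HHS2020}
refutes this with a planar system whose state rotates together with the kernel of
$C(t)$. It retains the statement for constant state matrices with real
eigenvalues (condition {\bf C2} therein), and suggests that the withdrawn lemma
is {\em generically} true. We ask in which sense this is so. As in the
counterexample, the state matrix $A$ is constant and $M=C$. We fix a bounded p.e.
matrix $C(t)$, and we determine how large the set of exceptional matrices $A$ can
be.

Available results test one system at a time. Those of
\cite{Batista2017,Morin2017} require a stack of output derivatives to reach full
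rank, with a uniform margin, in every time window. Those of
\cite[Lemma 2.7]{HamSam2017} and \cite[Lemma 1]{Wang2022} need only averaged
excitation, but assume a real spectrum. The closest work is that of Berkane
\cite{Berkane2026}, who proves that, for a real spectrum, uniform observability is
equivalent to excitation on each eigenspace. The exceptions studied here all have
non-real eigenvalues, and we know of no earlier estimate of their size.

Section \ref{results} contains the definitions, two theorems, and their
consequence for Riccati observers. The dimension bounds in both theorems come
from a volume estimate, stated at the end of that section and proved in Section
\ref{proofvol}. The theorems are proved in Sections \ref{proofgeneral} and
\ref{proofrecurrent}.

\section{Generic observability of a LTV system} \label{results}
We study the system
\begin{equation} \label{system}
\left\{ \begin{array}{lll}
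\dot{X} & = & AX+B(t)U \\
Y & = & C(t)X
\end{array} \right.
\end{equation}
where $X\in\rr^n$, $n\geq2$, the matrix $A$ is constant, and $C$ is measurable and
bounded on $[0,+\infty)$. Its observability Gramian is
\[
W(t,t+T):=\frac1T\int_0^T e^{A^{\top}s}(C^{\top}C)(t+s)\,e^{As}ds .
\]
We write $|\cdot|$ for the Euclidean and operator norms, $\|\cdot\|_T$ for the
norm of $L^2(0,T)$, and $\sigma_1\geq\sigma_2\geq\ldots$ for singular values.
Lebesgue measure and Hausdorff dimension are denoted by $\vol$ and $\dimH$. The
positive constants $c$ and $K$ may change from line to line.

\begin{definition}[$\gamma$-observability]
Let $\gamma\geq0$. The pair $(A,C)$ is {\em $\gamma$-observable} if, for some
$T>0$ and $c>0$,
\[
\forall t\geq0:\quad W(t,t+T)\geq c\,(1+t)^{-\gamma}I_d .
\]
The set of matrices $A\in\rr^{n\times n}$ for which this fails is denoted by
$\cX_\gamma(C)$.
\end{definition}
Uniform observability is the case $\gamma=0$. It is preserved by small
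perturbations of $A$, so that $\cX_0(C)$ is closed. A related nonuniform notion of
observability is studied in \cite{Huerta2024}.

\begin{definition}[persistent excitation]
Let $1\leq m\leq n-1$. The matrix $C$ is {\em p.e. with rank $m$} if, for some
$\delta,\mu>0$ and all $t\geq0$,
\begin{equation} \label{pe}
\int_t^{t+\delta}\! C^{\top}C\,ds\geq\mu I_d,\quad
\int_t^{t+\delta}\!\sigma_m(C)^2ds\geq\mu .
\end{equation}
\end{definition}
The first inequality is the usual p.e. condition, and it implies the second one
with $m=1$. Every p.e. matrix is therefore covered. For a p.e. projector
$C=I_d-yy^{\top}$ associated with a measured direction $y(t)$, one can take
$m=n-1$.

\begin{theorem} \label{general}
{\bf (arbitrary p.e. outputs)}\\
(i) If $C$ is p.e. with rank $m$ then, for every $\gamma>0$,
\begin{equation} \label{dimension}
\dimH\cX_\gamma(C)\leq n^2-(n+m)+\frac2\gamma .
\end{equation}
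In particular, for almost every $A$, the pair $(A,C)$ is $\gamma$-observable for
all $\gamma>2/(n+m)$.\\
(ii) For each $n$ and $m$ there is a smooth matrix $C$, with bounded derivatives
of all orders and p.e. with rank $m$, such that \eqref{dimension} is an equality
for every $\gamma\geq2/(n+m)$, and $\cX_\gamma(C)$ has interior points for
$0\leq\gamma<2/(n+m)$.
\end{theorem}

The critical exponent $2/(n+m)$ is smaller than one, and this is what an observer
needs. Recall the Riccati observer of \cite{HamSam2017}:
\[
\begin{array}{l}
\dot{\hat X}=A\hat X+BU+k(t)PC^{\top}Q\,(Y-C\hat X),\\
\dot P=AP+PA^{\top}-PC^{\top}QCP+V,\quad P(0)>0.
\end{array}
\]
Here $k(t)\geq1/2$ is bounded, and $Q(t)$, $V(t)$ are bounded and uniformly
positive definite. The matrix $P(t)$ is then defined and positive definite for
all $t\geq0$. Set $\tilde X:=X-\hat X$.

\begin{corollary} \label{riccati}
{\bf (generic convergence)}\\
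Let $C$ be p.e. with rank $m$. For almost every $A$, every such observer and
every $0<\beta<1-2/(n+m)$, there is a constant $K$ such that
\[
\forall t\geq0:\quad |\tilde X(t)|\leq K\exp(-t^\beta)\,|\tilde X(0)| .
\]
\end{corollary}
{\bf Proof}\\
By Theorem \ref{general} we may assume that $(A,C)$ is $\gamma$-observable, with
window $T$, for some $\gamma<1-\beta$. Let $t\geq T$ and $z\in\rr^n$. The input
\[
u(s)=C(s)e^{A(s-t+T)}\big(TW(t-T,t)\big)^{-1}e^{A^{\top}T}z
\]
steers $\dot p=-A^{\top}p+C^{\top}u$ from $p(t-T)=0$ to $p(t)=z$. The integral of
$|u|^2$ on $[t-T,t]$, and hence that of $|p|^2$, is at most
$K(1+t)^\gamma|z|^2$. Completing a square gives
\[
\tfrac{d}{ds}(p^{\top}Pp)\leq u^{\top}Q^{-1}u+p^{\top}Vp ,
\]
so that $P(t)\leq K(1+t)^\gamma I_d$. As in \cite{HamSam2017}, the function
$\mathcal L:=\tilde X^{\top}P^{-1}\tilde X$ satisfies
\[
\dot{\mathcal L}\leq-\tilde X^{\top}P^{-1}VP^{-1}\tilde X
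\leq-c(1+t)^{-\gamma}\mathcal L .
\]
Thus $|\tilde X(t)|^2\leq K(1+t)^\gamma\exp(-ct^{1-\gamma})|\tilde X(0)|^2$, and
$1-\gamma>\beta$. \hfill$\square$

We call $C$ {\em recurrent} if, for all $T,\epsilon>0$, there is $\ell>0$ such
that every interval $[t,t+\ell]$, $t\geq0$, contains some $\tau$ with
$\|C(\tau+\cdot)-C\|_T\leq\epsilon$. Periodic and almost periodic matrices are
recurrent.

\begin{theorem} \label{recurrent}
{\bf (recurrent p.e. outputs)}\\
Let $C$ be recurrent and p.e. with rank $m$.\\
(i) One has $\dimH\cX_0(C)\leq n^2-(n+m)$. For each $n$ and $m$, equality holds
for some smooth periodic $C$.\\
(ii) There is a set $\Omega\subset(0,+\infty)$, depending only on $C$ and with at
most $\binom{n-m+1}{2}$ elements, for which the following holds. Let $(A,\bar C)$
be a constant Kalman observable pair of any order, where $\bar C$ has $n$ rows
(for instance $\bar C=I_d$). If no two eigenvalues of $A$ differ by $\ii\omega$
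with $\omega\in\Omega$, then $(A,C(t)\bar C)$ is uniformly observable.
\end{theorem}

For recurrent outputs, part (ii) extends \cite[Lemma 2.7]{HamSam2017} to complex
spectra. It resembles the criterion of Kalman, Ho and Narendra for sampled systems
\cite{KHN1963}, which excludes all multiples of the sampling frequency. Here the
excluded set is finite, however many harmonics $C$ contains. For a recurrent p.e.
direction measurement it has at most one element.

{\bf Important remark}: By Theorem \ref{general}(ii), the suggestion made in
\cite{HHS2020} is false if it is read as uniform observability for every p.e.
matrix $C$ and almost every $A$. It becomes true if one allows a power loss, or if
$C$ is recurrent. For comparison, when $C$ is constant of rank $m<n$, the
unobservable matrices $A$ form a set of codimension $m$. Recurrent persistent
excitation thus raises the worst-case codimension by exactly $n$. The
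counterexample of \cite{HHS2020} is extremal for $n=2$, $m=1$: its exceptional
matrices form the line $\{A_*+\lambda I_d:\lambda\in\rr\}$, where
$A_*=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.

To state the volume estimate, we scale $C$ so that $|C(t)|\leq1$, and we fix
$\delta$, $\mu$ and $m$. Let $\kappa(\cdot)$ denote the sum of the $n-m+1$
smallest eigenvalues of a symmetric matrix. Let $\cK$ be the set of measurable
symmetric matrix functions $\Theta$ on $[0,+\infty)$ such that
$0\leq\Theta\leq I_d$ and, for all $t\geq0$,
\[
\int_t^{t+\delta}\Theta\,ds\geq\mu I_d,\qquad
\int_t^{t+\delta}\kappa(\Theta)\,ds\geq\mu .
\]
By \eqref{pe}, $\cK$ contains every shift $\Theta_t:=(C^{\top}C)(t+\cdot)$. The
function $\kappa$ is concave, being a minimum of traces. Hence $\cK$ is a bounded,
closed and convex subset of $L^2([0,+\infty),e^{-s}ds)$. We give it the weak
topology, for which it is compact. This use of limiting systems is classical
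\cite{Artstein1982,JN1998}. Finally, let $\cB_R$ be the set of $n\times n$
matrices of Frobenius norm at most $R$, and define
\[
d_T(\Theta,A):=\min_{|x|=1}\|\Theta(\cdot)e^{A\cdot}x\|_T .
\]

\begin{proposition} \label{volume}
{\bf (volume estimate)}\\
For every $R>0$ there is $T>0$ with the following property. For every
$0<\nu<n+m$ there is $K$ such that, for all $\Theta\in\cK$ and $\epsilon>0$,
\[
\vol\{A\in\cB_R: d_T(\Theta,A)\leq\epsilon\}\leq K\epsilon^\nu .
\]
\end{proposition}

\section{Proof of Proposition \ref{volume}} \label{proofvol}
We average over linear changes of coordinates $G$. The output
$\Theta(t)Ge^{At}x$ is linear in $G$, so that the volume can be bounded by means
of singular values. We first compute the relevant ranks.

\subsection{Products with exponential polynomials} \label{leads}
Fix $\Theta\in\cK$ and set $\cU:=\{\Theta(\cdot)z:z\in\cc^n\}$. Functions equal
almost everywhere are identified. Since
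\begin{equation} \label{nodecay}
\forall t\geq0:\quad\int_t^{t+\delta}|\Theta(s)z|\,ds\geq\mu|z| ,
\end{equation}
the space $\cU$ has dimension $n$, and none of its nonzero elements tends to zero.

Let $\mathcal E$ be the ring of complex linear combinations of the monomials
$t^je^{\lambda t}$, $j\geq0$, $\lambda\in\cc$. Such a monomial has exponent
$(\lambda,j)$ in the group $\cc\times\zz$, which we order lexicographically by
$(\operatorname{Re}\lambda,\operatorname{Im}\lambda,j)$. For $f\neq0$, let
$\deg f$ be the largest exponent that occurs in $f$. Then
$\deg(fg)=\deg f+\deg g$.

A nonzero element of $\mathcal E$ has isolated zeros. The measurable
$\cc^n$-valued functions therefore form a vector space over the fraction field of
$\mathcal E$. Let $\rho$ be the dimension, over this field, of the span of $\cU$.
Then $\operatorname{rank}\Theta(t)\leq\rho$ almost everywhere. Since
$\kappa(\Theta)>0$ on a set of positive measure, we have $\rho\geq m$.

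Choose a basis of this span among the elements of $\cU$, and divide it by a common
denominator. This gives a basis $w_1,\ldots,w_\rho$ such that
$\cU\subset\bigoplus_i\mathcal Ew_i$, and $\cU$ contains a nonzero multiple of
each $w_i$. The {\em lead} of a nonzero element $\sum_if_iw_i$ is the pair
$(i,\deg f_i)$, where $i$ is the first index with $f_i\neq0$. Elements with
distinct leads are linearly independent over $\cc$. By Gaussian elimination, a
complex subspace of finite dimension $r$ has exactly $r$ leads. Writing $S_i$ for
the set of exponents $\alpha$ such that $(i,\alpha)$ is a lead of $\cU$, we obtain
\begin{equation} \label{sizes}
\#S_i\geq1,\qquad \sum_{i=1}^\rho\#S_i=n .
\end{equation}

For a subspace $\cV\subset\mathcal E$, let $\cU\cV$ be the complex span of the
products $uf$ with $u\in\cU$, $f\in\cV$. The next lemma adapts to this setting the
linear versions of the Cauchy--Davenport and Vosper theorems
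\cite{HLX2002,BSZ2017}.

\begin{lemma} \label{product}
If $\dim\cV=k\geq2$, then
\[
\dim\cU\cV\geq n+m+k-2 .
\]
Assume that equality holds, and that $\cV$ is the solution space of
$\chi(\frac{d}{dt})f=0$ for some polynomial $\chi$. Then there is $\eta\neq0$ such
that:\\
(a) the roots of $\chi$ are simple and can be numbered so that
$\lambda_j=\lambda_1+(j-1)\eta$, $1\leq j\leq k$;\\
(b) some $u\neq0$ satisfies $u\in\cU$ and $e^{\eta t}u\in\cU$;\\
(c) $\cU\cV\cap t\,\cU\cV=\{0\}$.
\end{lemma}
{\bf Proof}\\
Let $S=\{a_1<a_2<\ldots\}$ and $D=\{b_1<b_2<\ldots\}$ be nonempty finite subsets
of an ordered abelian group. Increasing one index at a time produces
$\#S+\#D-1$ increasing sums $a_i+b_j$. If $S+D$ has no more elements than this,
all such chains coincide, so that $a_{i+1}+b_j=a_i+b_{j+1}$. When both sets have
at least two elements, they are then arithmetic progressions with the same
difference.

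Take for $D$ the set of the $k$ degrees of elements of $\cV$. Counting leads gives
\[
\dim\cU\cV\geq\sum_{i=1}^\rho\#(S_i+D)\geq n+\rho(k-1),
\]
and $\rho(k-1)\geq\rho+k-2\geq m+k-2$.

In the case of equality we have $\rho=m<n$, so that some $S_i$ has at least two
elements. Hence $D$ and all the sets $S_i+D$ are arithmetic progressions with a
common difference $\Delta>0$. Moreover, the sets $S_i+D$ provide all the leads of
$\cU\cV$. If $\chi$ has a multiple root, then $(0,1)$ is an integer multiple of
$\Delta$, so that $\Delta=(0,1)$; we then set $f:=t$. Otherwise $\Delta=(\eta,0)$,
and we set $f:=e^{\eta t}$. In both cases
\[
\cV=e^{\lambda_1t}\operatorname{span}(1,f,\ldots,f^{k-1})
\]
for some root $\lambda_1$.

The spaces $\cU_j:=\cU+f\cU+\ldots+f^{j-1}\cU$ increase strictly with $j$, because
multiplication by $f$ raises degrees. From $\dim\cU_k=n+m+k-2$ we deduce
$\dim\cU_2\leq n+m<2n$. Hence $u$ and $fu$ both belong to $\cU$ for some $u\neq0$.
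If $f=t$, then $tu$ is bounded and $u$ tends to zero, contrary to
\eqref{nodecay}. This proves (a) and (b). Finally, two leads of $\cU\cV$ with the
same index differ by a multiple of $(\eta,0)$, and thus never by $(0,1)$. This
proves (c). \hfill$\square$

\subsection{Reduction to Hessenberg matrices}
Let $\cG$ be the set of invertible $n\times n$ matrices such that $|G|\leq2$ and
$|G^{-1}|\leq2$. Define
\[
F_\epsilon(\Theta,A,x):=\vol\{G\in\cG:\|\Theta Ge^{A\cdot}x\|_T\leq\epsilon\}.
\]
This function is unchanged when $(A,x)$ is replaced by $(OAO^{\top},Ox)$ with $O$
orthogonal.

Let $E_\epsilon$ be the set whose volume is to be bounded. We may assume
$\epsilon\leq1$. Let $Z$ be the set of pairs $(A,x)$ with $A\in\cB_R$,
$1\leq|x|\leq2$ and $\|\Theta e^{A\cdot}x\|_T\leq K_1\epsilon$. If $K_1$ is large
enough in terms of $R$ and $T$, the section of $Z$ above each $A\in E_\epsilon$
contains a tube of length $c$ and radius $c\epsilon$. Hence
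$\vol Z\geq c\epsilon^{n-1}\vol E_\epsilon$.

For $G\in\cG$, the linear map $(A,x)\mapsto(G^{-1}AG,G^{-1}x)$ multiplies volumes
by $|\det G|^{-1}\geq2^{-n}$. It sends $Z$ into the set defined by
\[
A\in\cB_{4R},\quad \tfrac12\leq|x|\leq4,\quad
\|\Theta Ge^{A\cdot}x\|_T\leq K_1\epsilon .
\]
Integrating over $G$ and using orthogonal invariance, we get
\[
\vol Z\leq K\int_{\cB_{4R}}F_{2K_1\epsilon}(\Theta,A,e_1)\,dA ,
\]
where $e_1=(1,0,\ldots,0)^{\top}$.

We now perform a Householder reduction inside the integral, as is customary in
random matrix theory \cite{DE2002}. Write $(A_{21},\ldots,A_{n1})$ in polar
coordinates, with radius $h_1$ and radial measure $h_1^{n-2}dh_1$. An orthogonal
conjugation on the coordinates $2,\ldots,n$ turns this vector into
$(h_1,0,\ldots,0)$. It preserves the integrand and acts isometrically on the other
entries. Repeat this with the following columns. Let $\cH$ be the compact set of
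upper Hessenberg matrices $H\in\cB_{4R}$ whose subdiagonal entries
$h_i:=H_{i+1,i}$ are nonnegative, and set
\[
d\varpi(H):=\prod_{i=1}^{n-1}h_i^{\,n-1-i}\,dH .
\]
The result is
\begin{equation} \label{reduction}
\epsilon^{n-1}\vol E_\epsilon\leq
K\int_{\cH}F_{2K_1\epsilon}(\Theta,H,e_1)\,d\varpi(H).
\end{equation}

Set $N:=2n+m-1$. We will show that, for each $(\Theta^0,H^0)\in\cK\times\cH$,
there are a neighborhood $\mathcal N\times\mathcal O$ and a time $T$ such that
\begin{equation} \label{local}
\int_{\mathcal O\cap\cH}F_\epsilon(\Theta,H,e_1)\,d\varpi(H)
\leq K_\theta\,\epsilon^{\theta N}
\end{equation}
for all $\theta\in(0,1)$, $\Theta\in\mathcal N$ and $\epsilon>0$. This is
sufficient. Indeed, finitely many of these neighborhoods cover $\cK\times\cH$, and
we may use the largest of their times because $F_\epsilon$ is nonincreasing in
$T$. Then \eqref{reduction} gives
$\vol E_\epsilon\leq K\epsilon^{\theta N-n+1}$, and the exponent tends to $n+m$ as
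$\theta\to1$.

\subsection{Proof of the local estimate \eqref{local}}
Let $J$ be the set of indices $i$ for which $h_i$ vanishes at $H^0$. If $1\in J$,
then $e_1$ is an eigenvector of $H^0$. By \eqref{nodecay},
$\|\Theta Ge^{H\cdot}e_1\|_\delta\geq c$ for all $\Theta\in\cK$, $G\in\cG$ and $H$
near $H^0$. The integrand in \eqref{local} then vanishes for small $\epsilon$. We
may therefore assume that $1\notin J$.

{\em Step 1: rescaling.} Set $s_1:=1$, $s_{i+1}:=s_ih_i$, and
$S:=\operatorname{diag}(s_1,\ldots,s_n)$. Let $\tilde H$ be the upper Hessenberg
matrix given by
\[
\tilde H_{i+1,i}=1,\qquad \tilde H_{ij}=H_{ij}h_i\cdots h_{j-1}\quad(i\leq j).
\]
Then $HS=S\tilde H$, so that
\[
e^{Ht}e_1=Sv(t),\qquad v(t):=e^{\tilde Ht}e_1 .
\]
The components $v_i$ depend smoothly on the Hessenberg matrix $H$. They are
linearly independent, since $v_i(t)=t^{i-1}/(i-1)!+O(t^i)$.

Consider the following linear maps with values in $L^2(0,T)$:
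\[
\begin{array}{ll}
\Lambda(G):=\Theta Ge^{H\cdot}e_1, & G\in\rr^{n\times n},\\
L_k(G):=\Theta G\,(v_1,\ldots,v_k)^{\top},\quad & G\in\rr^{n\times k}.
\end{array}
\]
Their domains carry the Frobenius norm. Restrict $\Lambda$ to the matrices whose
last $n-k$ columns vanish. Since the $h_i$ are bounded on $\cH$, this shows that
\begin{equation} \label{compare}
\sigma_r(\Lambda)\geq c\,s_k\,\sigma_r(L_k),\qquad r\leq nk .
\end{equation}

Let $\cU$ be the space associated with $\Theta^0$, and let $\cV_k$ be the complex
span of $v_1,\ldots,v_k$ at $H^0$. Fix $T$ so large that restriction to $[0,T]$ is
injective on the finite-dimensional space $\cU\cV_n+t\,\cU\cV_n$. Set
$r_k:=n+m+k-1$. By Lemma \ref{product}, at the point $(\Theta^0,H^0)$,
\begin{equation} \label{rank}
\operatorname{rank}L_k=\dim\cU\cV_k\geq r_k-1,\quad 2\leq k\leq n .
\end{equation}

We call {\em minor of order $r$} of $L_k$ any function
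\[
g(\Theta,H)=\det\big[\langle\varphi_i,L_k(G_j)\rangle\big]_{1\leq i,j\leq r}
\]
with fixed $\varphi_i\in L^2(0,T)$ and $G_j\in\rr^{n\times k}$. Both $g$ and its
gradient in $H$ are jointly continuous in $(\Theta,H)$, for the weak topology of
$\cK$. Moreover $|g|\leq K\sigma_r(L_k)$ on $\cK\times\cH$. In particular, if $L_k$
has rank at least $r$ at $(\Theta^0,H^0)$, then $\sigma_r(L_k)\geq c$ near this
point.

{\em Step 2: noncritical indices.} Since $1\notin J$, we have $s_2\geq c$ near
$H^0$. Relations \eqref{compare} and \eqref{rank} with $k=2$ then give, near
$(\Theta^0,H^0)$,
\begin{equation} \label{first}
\sigma_1(\Lambda)\geq\ldots\geq\sigma_{n+m}(\Lambda)\geq c .
\end{equation}
It remains to bound $\sigma_{r_k}(\Lambda)$ for $2\leq k\leq n$; note that
$r_n=N$. Call such an index $k$ {\em critical} if $k\in J\cup\{n\}$ and equality
holds in \eqref{rank}. For a noncritical index we have, near $(\Theta^0,H^0)$,
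\begin{equation} \label{noncritical}
\sigma_{r_k}(\Lambda)\geq c\,s_k .
\end{equation}
This follows at once from \eqref{compare} when the inequality in \eqref{rank} is
strict. When $k\notin J\cup\{n\}$, apply \eqref{compare} to $L_{k+1}$, whose rank
is at least $r_k$, and use $s_{k+1}\geq c\,s_k$.

{\em Step 3: critical indices.} We show that the missing unit of rank is recovered
at first order when the eigenvalues move. The indices in $J$ cut $H^0$ into a
block upper triangular matrix, and a critical index $k$ is the last index of a
diagonal block. Let $D_k$ be the matrix that vanishes outside this block and is
equal on it to
\begin{itemize}
\item the block itself, if it is the first block;
\item the identity, otherwise.
\end{itemize}

Let $H$ be any Hessenberg matrix with $h_i=0$ for all $i\in J$. Then
$(v_1,\ldots,v_k)$ solves a closed linear system, which depends only on the
leading $k\times k$ submatrix of $H$. Let $\chi$ be the characteristic polynomial
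of this submatrix. The leading submatrix of $\tilde H$ has the same
characteristic polynomial: the two are similar when no $h_i$ vanishes, and the
identity extends by continuity. Hence $v_1,\ldots,v_k$ is a basis of the solutions
of $\chi(\frac d{dt})f=0$. In particular, conclusions (a)--(c) of Lemma
\ref{product} hold for $\cV_k$.

Along the line $H=H^0+aD_k$, the roots of $\chi$ are $\lambda_j+ab_j$. For the
first block, $b_j=\lambda_j$. For any other block, $b_j\in\{0,1\}$ and both values
occur. In either case $b_j\neq b_{j+1}$ for some $j$. With $u$ as in (b), set
\[
\psi_a:=(e^{\eta t}u)\,e^{(\lambda_j+ab_j)t}-u\,e^{(\lambda_{j+1}+ab_{j+1})t}.
\]
Let $L_k^a$ be the map $L_k$ at $(\Theta^0,H^0+aD_k)$. Then
$\psi_a=L_k^a(G(a))$ for a complex matrix $G(a)$ that is smooth in $a$. Indeed,
the coordinates of a solution in the basis $v_1,\ldots,v_k$ are obtained from its
derivatives at $t=0$ by solving a triangular system with unit diagonal. We have
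$\psi_0=0$ by (a), whereas by (c)
\[
\partial_a\psi_a|_{a=0}=(b_j-b_{j+1})\,t\,u\,e^{\lambda_{j+1}t}\notin\cU\cV_k .
\]
Write $L_k':=\partial_aL_k^a|_{a=0}$. It follows that the real or the imaginary
part of $G(0)$, say $G_*$, satisfies
\[
L_k^0(G_*)=0,\qquad L_k'(G_*)\notin\operatorname{range}L_k^0 .
\]

Choose $G_1,\ldots,G_{r_k-1}$ whose images form a basis of this range, and set
$G_{r_k}:=G_*$. Choose $\varphi_1,\ldots,\varphi_{r_k}$ biorthogonal to the
independent family
\[
L_k^0(G_1),\ \ldots,\ L_k^0(G_{r_k-1}),\ L_k'(G_*).
\]
The corresponding minor $g_k$ vanishes at $(\Theta^0,H^0)$, and its derivative
there in the direction $D_k$ equals one. By \eqref{compare},
\begin{equation} \label{critical}
\sigma_{r_k}(\Lambda)\geq c\,s_k\,|g_k(\Theta,H)| .
\end{equation}

{\em Step 4: integration.} At $(\Theta^0,H^0)$, the derivative of $g_k$ in the
direction $D_l$ is zero for every critical $l>k$, since $D_l$ does not affect
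$v_1,\ldots,v_k$. No $D_l$ affects the entries $h_i$ with $i\in J$. The functions
$h_i$ ($i\in J$) and $g_k(\Theta^0,\cdot)$ ($k$ critical) therefore have
independent differentials at $H^0$. Complete them with linear forms into a system
of local coordinates. By joint continuity of the gradients, we can choose
$\mathcal N$ and a ball $\mathcal O$ such that, for every $\Theta\in\mathcal N$,
the same functions define an injective map on $\mathcal O$. Its image is bounded
and its Jacobian is bounded away from zero, uniformly in $\Theta$. We also require
that \eqref{first} and \eqref{noncritical} hold on this neighborhood, and that
$h_i\geq c$ for $i\notin J$.

The singular value decomposition of $\Lambda$ gives
\[
F_\epsilon\leq K\prod_{r=1}^N\min\Big(1,\frac{\epsilon}{\sigma_r(\Lambda)}\Big)
\leq K\epsilon^{\theta N}\prod_{r=1}^N\sigma_r(\Lambda)^{-\theta}.
\]
Insert \eqref{first}, \eqref{noncritical} and \eqref{critical}, and note that
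$\prod_{k=2}^ns_k=\prod_ih_i^{n-i}$. The left-hand side of \eqref{local} is then
at most
\[
K\epsilon^{\theta N}\!\int_{\mathcal O}\,
\prod_{i\in J}|h_i|^{(1-\theta)(n-i)-1}\!\!
\prod_{k\ \mathrm{critical}}\!\!|g_k|^{-\theta}\,dH .
\]
The factors are powers of distinct coordinates, and all exponents exceed $-1$. The
integral is thus bounded uniformly in $\Theta\in\mathcal N$. This proves
\eqref{local}, and Proposition \ref{volume}. \hfill$\square$

\section{Proof of Theorem \ref{general}} \label{proofgeneral}
\subsection{The upper bound}
We use the standard covering argument of metric Diophantine approximation. Fix
$R$, and let $T$ be given by Proposition \ref{volume} for the radius $R+1$. The
function $d_T(\Theta,\cdot)$ is Lipschitz on $\cB_{R+1}$, uniformly in
$\Theta\in\cK$. For $\epsilon\leq1$, take a maximal $\epsilon$-separated subset of
\[
E_\epsilon(\Theta):=\{A\in\cB_R:d_T(\Theta,A)\leq\epsilon\}.
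\]
The open balls of radius $\epsilon/2$ around its points are disjoint, and
$d_T\leq K\epsilon$ on them. Therefore, for every $0<\nu<n+m$,
\begin{equation} \label{cover}
\begin{array}{l}
E_\epsilon(\Theta)\mbox{ is covered by at most }K\epsilon^{\nu-n^2}\\
\mbox{balls of radius }\epsilon .
\end{array}
\end{equation}

Let $0<\zeta\leq1$ and $\epsilon_j:=\zeta j^{-\gamma/2}$ for $j\geq1$. Since
$|C|\leq1$,
\[
T\,W(j,j+T)\geq d_T(\Theta_j,A)^2I_d .
\]
Every interval $[t,t+T+1]$ contains $[j,j+T]$ with $j=\lfloor t\rfloor+1$. Hence,
if $d_T(\Theta_j,A)>\epsilon_j$ for all $j$, the pair $(A,C)$ is
$\gamma$-observable. In other words,
\[
\cX_\gamma(C)\cap\cB_R\subset\bigcup_{j\geq1}E_{\epsilon_j}(\Theta_j).
\]
Let $D$ exceed the right-hand side of \eqref{dimension}, and choose $\nu$ such
that $q:=D+\nu-n^2>2/\gamma$. By \eqref{cover}, this union is covered by balls
whose radii, raised to the power $D$, add up to at most
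$K\zeta^q\sum_jj^{-\gamma q/2}$. The series converges and $\zeta$ is arbitrary.
Thus $\cX_\gamma(C)\cap\cB_R$ has zero $D$-dimensional Hausdorff measure. Since
$R$ and $D$ are arbitrary, (i) follows.

\subsection{A family of resonant outputs} \label{family}
Set $d:=n-m$. Consider a parameter $\xi\in\rr^{n+m}$ made of a frequency $\omega$,
a homogeneous polynomial $p$ of degree $d$ in two variables, and numbers
$\alpha_i,\beta_i$ for $d+2\leq i\leq n$. Call $\xi$ {\em admissible} if
$\omega>0$ and $p(0,1)\neq0$. With $y_1:=\cos\omega t$ and $y_2:=\sin\omega t$,
let $C_\xi(t)$ be the $m\times n$ matrix such that $C_\xi(t)x$ has the components
\[
\begin{array}{l}
\displaystyle p(y_1,y_2)\,x_1-\sum_{i=2}^{d+1}y_1^{\,i-1}y_2^{\,d+1-i}x_i ,\\[4mm]
x_i-\alpha_ix_1-\beta_ix_2\qquad(d+2\leq i\leq n).
\end{array}
\]
For admissible $\xi$, the first $d+1$ entries of the first row form a basis of the
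homogeneous polynomials of degree $d$. They are thus linearly independent
functions of $t$ without a common zero. Consequently $C_\xi(t)$ has rank $m$ for
all $t$, and no constant nonzero vector lies in all its kernels. On a compact set
of admissible parameters, \eqref{pe} therefore holds with a common $\mu$ and a
common window, whose length we denote by $\ell$.

Let $A_0:=\operatorname{diag}(A_*,0)\in\rr^{n\times n}$. A matrix $A$ near $A_0$
has a simple eigenvalue $\lambda+\ii\omega$ near $\ii$. Write its eigenvector as
$a-\ii b$, normalized by $a_1=1$ and $b_1=0$. Then $b_2$ is close to $-1$, and
\[
e^{At}a=e^{\lambda t}(ay_1+by_2).
\]
Define $\pi(A)$ as the admissible parameter with this frequency $\omega$ and with
\[
\begin{array}{l}
\displaystyle p=\sum_{i=2}^{d+1}y_1^{\,i-2}y_2^{\,d+1-i}(a_iy_1+b_iy_2),\\[4mm]
\beta_i=b_i/b_2,\qquad\alpha_i=a_i-\beta_ia_2 .
\end{array}
\]
Substitution shows that
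\begin{equation} \label{resonance}
\forall t:\quad C_{\pi(A)}(t)\,e^{At}a=0 .
\end{equation}

The map $\pi$ is a submersion at $A_0$. Indeed, scaling and conjugating $A_0$
produces any nearby value of $(\omega,a,b)$, in a smooth way. The variables
$b_2,a_2,\ldots,a_{d+1}$ then move the $d+1$ coefficients of $p$ independently,
and $(a_i,b_i)$ moves $(\alpha_i,\beta_i)$ for $i\geq d+2$. Hence some open
neighborhood $\mathcal A$ of $A_0$ is diffeomorphic to the product of a small open
cube $\Xi\subset\rr^{n+m}$ and a ball of dimension $n^2-n-m$, with $\pi$ as the
first projection. We take $\Xi$ so small that its closure consists of admissible
parameters.

\subsection{Optimality}
Let $\Xi_k:=\Xi\cap2^{-k}\zz^{n+m}$. For $k=1,2,\ldots$ in turn, allot to each
$\xi\in\Xi_k$ a time slot $[\tau,\tau+k+\ell]$, and set $C(t):=C_\xi(t-\tau)$ on
it. The first slot starts at zero. Consecutive slots are separated by gaps of
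length one, on which the two formulas are blended with a fixed smooth cutoff
function. All derivatives of $C$ are bounded. Every interval of length $2\ell+1$
contains an interval of length $\ell$ that lies in one slot, so that $C$ is p.e.
with rank $m$.

The slot of a point $\xi\in\Xi_k$ starts at a time $\tau\leq Kk\,2^{k(n+m)}$. Fix
$A\in\mathcal A$ and $T>0$. For $k\geq T$, relation \eqref{resonance} gives
\begin{equation} \label{small}
\begin{array}{l}
(1+\tau)^\gamma\,a^{\top}W(\tau,\tau+T)\,a\\[1mm]
\qquad\leq Kk^\gamma\,2^{k\gamma(n+m)}\,|\pi(A)-\xi|^2 ,
\end{array}
\end{equation}
with $K$ independent of $k$ and $\xi$. For $r\geq1$, let $\Xi^{(r)}$ be the set of
points of $\Xi$ that are within distance $2^{-rk}$ of $\Xi_k$, in the maximum
norm, for infinitely many $k$. Since $T$ is arbitrary in \eqref{small},
\[
2r>\gamma(n+m)\quad\Longrightarrow\quad
\pi^{-1}(\Xi^{(r)})\subset\cX_\gamma(C).
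\]
If $\gamma<2/(n+m)$, we can take $r=1$. As $\Xi^{(1)}=\Xi$, the set
$\cX_\gamma(C)$ then contains $\mathcal A$.

For larger $\gamma$ we use the mass transference principle \cite{BV2006}, in the
following form. Suppose that a sequence of balls in $\rr^{n+m}$, with radii
$\varrho_j\to0$, covers almost every point infinitely often. Then the set of
points that lie in infinitely many of the concentric balls of radii
$\varrho_j^{\,r}$ meets every open ball in a set of dimension at least $(n+m)/r$.
Apply this to the balls of radius $2^{-k}$ centered at the points of
$2^{-k}\zz^{n+m}$ of norm at most $k$. It yields $\dimH\Xi^{(r)}\geq(n+m)/r$. By
the product structure of $\mathcal A$,
\[
\dimH\cX_\gamma(C)\geq n^2-(n+m)+\frac{n+m}{r}
\]
whenever $r>\gamma(n+m)/2\geq1$. Letting $r$ decrease to $\gamma(n+m)/2$ completes
the proof of (ii). \hfill$\square$

\section{Proof of Theorem \ref{recurrent}} \label{proofrecurrent}
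We use a standard property of recurrent systems (see \cite{JN1998}): if
$W(0,T)>0$ for some $T$, then the system is uniformly observable. Indeed,
recurrence provides $\ell$ such that every interval of length $\ell$ contains some
$\tau$ with $W(\tau,\tau+T)\geq\frac12W(0,T)$. Hence $W(t,t+\ell+T)\geq cI_d$ for
all $t\geq0$.

Set $\Theta:=C^{\top}C$. By this property, $\cX_0(C)\cap\cB_R$ is contained in
$E_\epsilon(\Theta)$ for every $\epsilon>0$. The bound in (i) then follows from
\eqref{cover}. For the periodic matrix $C=C_\xi$ of Section \ref{family}, with
$\xi\in\Xi$, relation \eqref{resonance} shows that $\cX_0(C)$ contains the
manifold $\pi^{-1}(\xi)$. Its dimension is $n^2-(n+m)$, which completes the proof
of (i).

For (ii), let $S_1,\ldots,S_\rho$ be the sets associated with $\Theta$ in Section
\ref{leads}, and define
\[
\Omega:=\{\omega>0:\ (\ii\omega,0)\in S_i-S_i\mbox{ for some }i\}.
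\]
By \eqref{sizes} and $\rho\geq m$,
\[
\#\Omega\leq\sum_{i=1}^\rho\binom{\#S_i}{2}\leq\binom{n-m+1}{2}.
\]
Assume that $(A,C\bar C)$ is not uniformly observable. Since $C\bar C$ is
recurrent, the kernels of the Gramians $W(0,T)$ of this pair are nontrivial. They
are also nested, so that some $x\neq0$ satisfies $\Theta(t)\bar Ce^{At}x=0$ almost
everywhere. By Kalman observability, $\bar Ce^{At}x$ is not identically zero.
Collecting its dominant terms as $t\to+\infty$ gives
\[
\bar Ce^{At}x=t^je^{\lambda t}\Big(\sum_le^{\ii\omega_lt}z_l+o(1)\Big),
\]
where $\lambda$ is real, the numbers $\lambda+\ii\omega_l$ are distinct
eigenvalues of $A$, and $z_l\neq0$. Thus $\Theta(t)\sum_le^{\ii\omega_lt}z_l$
tends to zero outside a null set of times.

By recurrence, there are times $\tau_p\to+\infty$ such that
$\Theta(\tau_p+\cdot)\to\Theta$ in $L^2(0,T)$ for every $T$. After extracting a
subsequence, each $e^{\ii\omega_l\tau_p}$ converges to a number $\zeta_l$ of
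modulus one. In the limit,
\[
\sum_le^{\ii\omega_lt}u_l=0,\qquad u_l:=\zeta_l\Theta z_l\in\cU\setminus\{0\}.
\]
Elements with distinct leads are independent, so two terms of this sum, with
indices $l\neq l'$, have the same lead. This means that
$|\omega_l-\omega_{l'}|\in\Omega$, which proves (ii). \hfill$\square$

{\bf Remark}: The number of excluded frequencies must grow quadratically. Let
$m=1$, and let the entries of the row $C$ form a real basis of the span of the
functions $e^{\ii\theta t}$, where $\theta$ ranges over a symmetric set of $n$
real numbers. For two such numbers $\theta>\theta'$, define $z\in\cc^n$ by
$Cz=\ii(e^{\ii\theta't}+e^{-\ii\theta t})$, and set $\omega:=(\theta-\theta')/2$.
Then $C\operatorname{Re}(e^{\ii\omega t}z)=0$, and the p.e. property forces
$\operatorname{Re}z$ and $\operatorname{Im}z$ to be independent. Choose a real
matrix $A$ such that $Az=\ii\omega z$, with all eigenvalues other than
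$\pm\ii\omega$ equal to one. The pair $(A,C)$ is unobservable, so that any set
$\Omega$ with property (ii) contains $\theta-\theta'$. A generic symmetric set has
$\lfloor n^2/4\rfloor$ positive differences, to be compared with our bound
$n(n-1)/2$. We have not determined the exact maximum for $n\geq3$.

\end{document}
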